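\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}

\begin{document}
\title{The generalized vertex cover problem and its approximation thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalized vertex cover problem (GVC), an edge costs $q^0$, $q^1$ or $q^2$ according to the number of its end points that are selected. For nonnegative data, Pandey and Punnen obtained the approximation ratio $\max\{2,\alpha,\alpha\beta\}$ when $q^2\le\alpha q^1$ and $q^1\le\beta q^0$, and the ratio $\max\{2,\gamma\}$ when all edge weights lie in $[K,\gamma K]$. We reduce the first ratio to $\max\{2,\alpha\}$ and the second to $(C+o(1))\sqrt\gamma$, where $C\approx0.3285$ is an explicit constant. We show that the first ratio and the constant $C$ are best possible. More generally, for every family of admissible nonnegative edge weights we give a formula for the best polynomial time ratio that is accurate up to a universal constant factor. The algorithmic results are unconditional. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$ and the Unique Games Conjecture, a proof of which was recently announced.
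\end{abstract}

\section{Introduction}

Consider a graph $G=(V,E)$ on $V=\{1,\dots,n\}$ in which vertex $i$ has a cost $c_i$ and edge $(i,j)$ has a \emph{triple} of costs $q_{ij}=(q^0_{ij},q^1_{ij},q^2_{ij})$. The \emph{generalized vertex cover problem} (GVC) asks for a set $U\subseteq V$ of least cost
\[
f(U)=\sum_{i\in U}c_i+\sum_{(i,j)\in E}q_{ij}^{|U\cap\{i,j\}|}.
\]
Throughout, the data are nonnegative rationals and $\OPT$ is the least cost. An algorithm, possibly randomized, has \emph{ratio} $r$ if the expected cost of its output is at most $r\cdot\OPT$.

The problem is due to Hassin and Levin \cite{HL}, who obtained ratio 2 when $q^0\ge q^1\ge q^2$ on every edge. The case $q^1=q^2=0$ was treated by Hochbaum \cite{Ho}. Pandey and Punnen \cite{PP} proved that GVC is equivalent to unconstrained binary quadratic programming, through reductions that in general do not preserve ratios. They also analysed a linear programming (LP) rounding algorithm. Its ratio is at most $\max\{2,\alpha,\alpha\beta\}$ if $q^2\le\alpha q^1$ and $q^1\le\beta q^0$ with $\alpha,\beta\ge1$ \cite[Lemma 3.3]{PP}, and at most $\max\{2,\gamma\}$ if all edge weights lie in $[K,\gamma K]$.

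GVC is also a Boolean valued constraint satisfaction problem, and several general results apply to it. The algorithm of Agarwal et al.\ \cite{ACMM} for Min 2CNF Deletion gives ratio $O(\sqrt{\log n})$. Under the Unique Games Conjecture (UGC) \cite{Kh}, Raghavendra's theorem \cite{Ra} identifies the best ratio for a finite family of positive cost functions with the integrality gap of a semidefinite program (SDP), but does not evaluate that gap. When equality constraints are available, the LP gap gives a hardness bound \cite{EVW}; this is used in \cite{DKM} to study when some constant ratio exists. Explicit thresholds are known for maximization problems such as Max-Cut \cite{GW,KKMO} and Max 2-SAT \cite{BHZ}. For weights in $[K,\gamma K]$, the results on Max-Cut lead to a lower bound $(1/\pi-o(1))\sqrt\gamma$, and the algorithm of Charikar, Makarychev and Makarychev \cite{CMM} for almost satisfiable 2-SAT can be adapted to give $O(\sqrt\gamma)$. For this class, our contribution is therefore the sharp constant.

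In this paper we determine approximation thresholds for GVC. For a set $\Gamma$ of triples, let GVC($\Gamma$) be the problem in which every edge triple is a nonnegative combination of members of $\Gamma$. Parallel edges can be merged, so we allow them. Let $\tau(\Gamma)$ be the infimum of the ratios attainable for GVC($\Gamma$) in polynomial time. Let $\tau_\gamma$ be the same quantity for simple graphs with all edge weights in $[K,\gamma K]$, where we may take $K=1$. Define $\alpha(\Gamma),\kappa(\Gamma),\mu(\Gamma)$ as the least numbers $\alpha,\kappa,\mu\ge1$ for which
\[
q^2\le\alpha q^1,\qquad q^0\le\kappa q^1,\qquad q^1\le\mu\max\{q^0,q^2\}\qquad\text{for all }q\in\Gamma,
\]
with the value $\infty$ if there is no such number. Put $a=\min\{\alpha,\kappa\}$, $b=\max\{\alpha,\kappa\}$ and
\begin{equation}\label{R}
R(\Gamma)=\min\Big\{a,\ \sqrt{\mu+a\ln(eb/a)}\Big\},
\end{equation}
with $R(\Gamma)=\infty$ if $a=\infty$. Our lower bounds use the hypothesis
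\begin{center}
(H)\qquad the UGC holds and $\mathrm{NP}\neq\mathrm{RP}$.
\end{center}
A proof of the UGC was announced in \cite{OAI}; granting it, (H) is just $\mathrm{NP}\ne\mathrm{RP}$. Under (H) we prove the following.
\begin{enumerate}
\item The class $q^2\le\alpha q^1$, $q^1\le\beta q^0$ has threshold exactly $\max\{2,\alpha\}$, for all $\alpha,\beta\ge1$ (Theorem \ref{exact}).
\item For every $\Gamma$ we have $\tau(\Gamma)=\Theta(R(\Gamma))$, with constants independent of $\Gamma$ (Theorem \ref{main}).
\item As $\gamma\to\infty$, $\tau_\gamma=(C+o(1))\sqrt\gamma$, where $C\approx0.3285$ is defined in (\ref{C}) (Theorem \ref{interval}). This constant is strictly larger than the Max-Cut constant $1/\pi$.
\end{enumerate}
For example, suppose that $\beta=\alpha$ and that $q^0/q^1$ is bounded by a polynomial in $\alpha$. The guarantee of \cite{PP} is then $\alpha^2$, and ours is $O(\sqrt{\alpha\ln\alpha})$.

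Section 2 sets up the hardness reduction and builds two kinds of hard instances. Section 3 analyses rounding algorithms for the LP and SDP relaxations and proves the first two results. Section 4 treats weights from an interval, and Section 5 concludes.

\section{Complexity and hard cases}

We begin with notation that serves both the reductions and the algorithms. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For standard normal variables $Z,Z'$ that are jointly normal with correlation $\rho$, and for thresholds $t,t'$, put
\[
Y=\Pr[Z\le t,\,Z'\le t'],\qquad N=\Pr[Z>t,\,Z'>t'],\qquad W=1-Y-N,
\]
and let $G_q(\rho,t,t')=q^0N+q^1W+q^2Y$. The variables $S=(Z+Z')/2$ and $T=(Z-Z')/2$ are independent, with variances $\sigma^2=(1+\rho)/2$ and $1-\sigma^2$. We have
\begin{gather}
Y=\Pr[S-t'\le T\le t-S],\qquad N=\Pr[t-S<T<S-t'],\label{YN}\\
W=\Pr[S\text{ lies between }t-T\text{ and }t'+T],\qquad Y-N=\Phi(t)+\Phi(t')-1.\label{W}
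\end{gather}
Write $\Psi(\sigma,m)=\Ex(\sigma Z+m)^+$ and $\psi(u)=\Psi(1,-u)$. For $\sigma\ge0$, the function $\Psi$ is convex and positively homogeneous, and it is nondecreasing and 1-Lipschitz in each argument. Let $m=(t+t')/2$. Bounding the density of $T$ in (\ref{YN}) and that of $S$ in (\ref{W}) by their maxima gives
\begin{equation}\label{dens}
Y\le\sqrt{\frac2\pi}\,\frac{\Psi(\sigma,m)}{\sqrt{1-\sigma^2}},\qquad
N\le\sqrt{\frac2\pi}\,\frac{\Psi(\sigma,-m)}{\sqrt{1-\sigma^2}},\qquad
W\le\frac{|t-t'|+2\sqrt{1-\sigma^2}}{\sigma\sqrt{2\pi}},
\end{equation}
whenever the denominators are nonzero.

A \emph{template} is a finite list of terms $(q_k,P_k)$. Here $q_k$ is a triple, and $P_k$ is a rational distribution of a pair of bits with means $x_k,x'_k\in(0,1)$ and correlation coefficient $\rho_k$. We require
\begin{equation}\label{sign}
\rho_k\,(q_k^0-2q_k^1+q_k^2)\le0\quad\text{for all }k.
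\end{equation}
Let $X$ be the set of means that occur, and define
\[
\yes=\sum_k\Ex_{(\omega,\omega')\sim P_k}\,q_k^{\omega+\omega'},\qquad
\no=\inf_{t:X\to\mathbb R}\ \sum_kG_{q_k}\big(\rho_k,t(x_k),t(x'_k)\big).
\]

The next lemma is the long code reduction of \cite{KKMO,Au}, written for edge costs without negated variables. It uses two outside statements.

The first is the UGC in its left-regular form \cite{Kh,KR}. An instance is a left-regular bipartite graph with a permutation $\pi_{uv}$ of $[d]$ on each edge $uv$. A labelling $\mathcal L$ satisfies $uv$ if $\mathcal L(v)=\pi_{uv}(\mathcal L(u))$. For every $\eta>0$ there is $d\ge1/\eta$ such that it is NP-hard to distinguish instances where a fraction $1-\eta$ of the edges can be satisfied from those where at most a fraction $\eta$ can.

The second is a theorem of Mossel \cite[Theorem 1.14]{Mo}. Let $P$ be a distribution on $\{0,1\}^2$ with full support and correlation $\rho$, and let $\epsilon>0$. There is $\zeta>0$, independent of $d$, with the following property. If all influences of $g,g':\{0,1\}^d\to[0,1]$ under the respective marginals are at most $\zeta$, then
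\begin{equation}\label{mossel}
Y(-|\rho|,t,t')-\epsilon\le\Ex_{P^d}[g(\omega)g'(\omega')]\le Y(|\rho|,t,t')+\epsilon,
\end{equation}
where $\Phi(t)=\Ex g$ and $\Phi(t')=\Ex g'$. The influence of coordinate $l$ on $g$ is the expected variance of $g$ given all other coordinates.

\begin{lem}\label{red}
Assume the UGC. For every template and $\epsilon>0$, it is NP-hard to distinguish $\OPT\le\yes+\epsilon$ from $\OPT\ge\no-\epsilon$. This holds on loopless multigraphs with $c=0$ in which each edge triple is a multiple of some $q_k$.
\end{lem}

\begin{proof}
Mixing $P_k$ with a small amount of the product of its marginals preserves the means and (\ref{sign}). It changes $\yes$ and $\no$ arbitrarily little, because $G_q$ is uniformly continuous in $(\rho,\Phi(t),\Phi(t'))$. We may thus assume that each $P_k$ has full support. It is enough to obtain errors $O(\epsilon)$, with constants depending on the template, for small rational $\epsilon$. Fix $\zeta$ so that (\ref{mossel}) holds for all $P_k$, and then take $\eta$ sufficiently small.

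Create a vertex $(v,x,\omega)$ for each right vertex $v$ of the unique game, each $x\in X$ and each $\omega\in\{0,1\}^d$. For each $k$, consider the following experiment. Choose a left vertex $u$ and two independent neighbours $v,v'$, all uniformly. Draw $(\omega,\omega')$ from $P_k^d$, and then resample each of the $2d$ bits from its marginal, independently with probability $\epsilon$. Join $(v,x_k,\omega\circ\pi_{uv}^{-1})$ to $(v',x'_k,\omega'\circ\pi_{uv'}^{-1})$. Each possible edge receives the triple $q_k$ multiplied by its probability. Because of the resampling, the probability of a loop is exponentially small in $d$. Deleting the loops therefore changes every cost by at most $\epsilon$.

Suppose $\mathcal L$ satisfies a fraction $1-\eta$ of the edges. Select $(v,x,\omega)$ when $\omega_{\mathcal L(v)}=1$. With probability at least $1-2\eta-2\epsilon$, the decisions at the two end points are the $\mathcal L(u)$-th pair drawn from $P_k$. The cost is at most $\yes+O(\epsilon)$.

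Suppose instead that no labelling satisfies more than a fraction $\eta$, and let $U$ be any vertex set. Let $h_{v,x}(\omega)$ be the probability that $(v,x,\tilde\omega)\in U$, where $\tilde\omega$ is obtained from $\omega$ by the resampling. The Fourier expansion shows that the influences of $h_{v,x}$ sum to at most $\max_jj(1-\epsilon)^{2j}\le1/\epsilon$. Put $g_{u,x}(\omega)=\Ex_vh_{v,x}(\omega\circ\pi_{uv}^{-1})$, where $v$ is a random neighbour of $u$.

Call $u$ \emph{bad} if some $g_{u,x}$ has a coordinate $l$ of influence greater than $\zeta$, and give it the label $l$. By convexity of influence, $\pi_{uv}(l)$ has influence at least $\zeta/2$ on $h_{v,x}$ for at least a fraction $\zeta/2$ of the neighbours $v$. Each $v$ has at most $2|X|/(\epsilon\zeta)$ coordinates with influence at least $\zeta/2$ on some $h_{v,x}$. Labelling $v$ with a random one of them shows that $\Pr[u\text{ is bad}]\le4|X|\eta/(\epsilon\zeta^2)\le\epsilon$.

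Given $u$, the expected cost of experiment $k$ is
\[
q_k^0+(q_k^1-q_k^0)(\Ex g_{u,x_k}+\Ex g_{u,x'_k})+(q_k^0-2q_k^1+q_k^2)\,\Ex_{P_k^d}[g_{u,x_k}(\omega)g_{u,x'_k}(\omega')].
\]
If $u$ is not bad, (\ref{sign}) and (\ref{mossel}) show that this is at least $G_{q_k}(\rho_k,t(x_k),t(x'_k))-O(\epsilon)$, where $t(x)=\Phi^{-1}(\Ex g_{u,x})$. Infinite values of $t$ are covered by continuity. Since costs are nonnegative, $f(U)\ge\no-O(\epsilon)$.
\end{proof}

\begin{cor}\label{gap}
Assume (H), and consider a template with $\yes>0$. If its triples are nonnegative combinations of members of $\Gamma$, then $\tau(\Gamma)\ge\no/\yes$. If they are multiples of triples in $[1,\gamma]^3$, then $\tau_\gamma\ge\no/\yes$.
\end{cor}

\begin{proof}
By Markov's inequality, an algorithm with a smaller ratio separates the two cases of Lemma \ref{red} with one-sided error. This proves the first claim.

For the second we must remove multipliers and parallel edges. Let edge $e$ have triple $w_eq_e$, where $q_e\in[1,\gamma]^3$ and, after scaling, $\sum_ew_e=1$. Take a prime $p\ge|E|/\epsilon$ of polynomial size. Assign to the edges disjoint sets $I_e\subseteq\mathbb F_p$ with $|I_e|=\lfloor w_ep\rfloor$. On the vertex set $V\times\mathbb F_p^4$, for each $e=(i,j)$, join $(i,u)$ and $(j,v)$ with triple $q_e$ whenever $u\cdot v\in I_e$. The new graph is simple.

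For $A,B\subseteq\mathbb F_p^4$, orthogonality of characters and the Cauchy--Schwarz inequality show that each value of $u\cdot v$ is taken by $|A||B|/p$ pairs of $A\times B$, up to an error of $p^6$. Consider a set containing a fraction $d_i$ of the copies of each vertex $i$. Its cost divided by $p^8$ is then within $O(\gamma\epsilon)$ of the expected cost, in the original instance, of selecting each $i$ independently with probability $d_i$. The minimum of this expectation is $\OPT\ge1$, attained with all $d_i\in\{0,1\}$. Hence the gap is preserved as $\epsilon\to0$.
\end{proof}

For $0\le\epsilon<1$, let $P_\epsilon$ give probability $\epsilon$ to $(1,1)$ and probability $(1-\epsilon)/2$ to each of $(0,1)$ and $(1,0)$. This distribution is familiar from the hardness of vertex cover \cite{KR,BK}. Its two means are equal, its correlation is $-(1-\epsilon)/(1+\epsilon)$, and $\sigma^2=\epsilon/(1+\epsilon)$.

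\begin{lem}\label{hard}
Let $4\le A\le B$ be integers, and let $q$ satisfy $q^0\ge B/2$, $q^1\le2$ and $A/2\le q^2\le2A$. The following hold with absolute implied constants.
\begin{enumerate}
\item There is a template with triple $q$ for which $0<\yes\le4$ and $\no=\Omega(\min\{A,\sqrt{A\ln(eB/A)}\})$.
\item If $\bar q^1=D\ge2$ and $\bar q^0,\bar q^2\le1$, there is a template with triples $q,\bar q$ for which $0<\yes\le4$ and $\no=\Omega(\min\{A,\sqrt D\})$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $q^0-2q^1+q^2\ge0$. Both templates will have a single mean, and hence a single threshold $t$.

For part 1, use the one term $(q,P_{1/A})$. It satisfies (\ref{sign}), has $0<\yes\le4$, and has $\sigma^2=1/(A+1)$. Let $L=\ln(eB/A)$ and $t_0=\min\{1,\sigma\sqrt L/2\}$, so that $\Pr[|T|\le t_0]\ge2\varphi(1)t_0$. If $t\ge t_0$, then (\ref{YN}) gives
\[
Y\ge\Pr[S\le0]\Pr[|T|\le t_0]\ge\varphi(1)t_0.
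\]
If $t<t_0$, it gives
\[
N\ge\Pr[S\ge\sigma\sqrt L]\Pr[|T|\le t_0]\ge2\varphi(\sqrt L+1)\varphi(1)t_0=\Omega(e^{-L}t_0)=\Omega(At_0/B).
\]
In both cases $G_q=\Omega(At_0)=\Omega(\min\{A,\sqrt{AL}\})$.

For part 2, use $(q,P_0)$ and $(\bar q,\bar P)$, where $\bar P$ consists of two unbiased bits that differ with probability $1/D$. Its correlation is $1-2/D\ge0$, so (\ref{sign}) holds, and $1\le\yes\le4$. If $|t|\ge1$, then $Y+N\ge|2\Phi(t)-1|\ge2/3$ in the first term, which therefore costs at least $A/3$. Let $|t|<1$. In the second term $T$ has variance $1/D$, and $S$ has variance in $[1/2,1]$. By (\ref{W}),
\[
W\ge\Pr[|T|\ge D^{-1/2}]\,\Pr[|S-t|<D^{-1/2}]=\Omega(D^{-1/2}),
\]
so this term costs $\Omega(\sqrt D)$.
\end{proof}

\section{Linear and semidefinite programming formulations}

\subsection{Rounding the linear program}

We use the relaxation of \cite{PP}, keeping the constant term of the objective. The variables $z_{ij},w_{ij},y_{ij}$ stand for selecting zero, one and two end points of $(i,j)$.
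\begin{align*}
\text{GVC-LP:\quad Minimize }\ &\sum_{i\in V}c_ix_i+\sum_{(i,j)\in E}F_{ij},\qquad F_{ij}=q^0_{ij}z_{ij}+q^1_{ij}w_{ij}+q^2_{ij}y_{ij},\\
\text{subject to }\ &z_{ij}=1-x_i-x_j+y_{ij}\ge0,\quad w_{ij}=x_i+x_j-2y_{ij},\\
&0\le y_{ij}\le\min\{x_i,x_j\},\quad 0\le x_i\le1 .
\end{align*}
When an edge is fixed we drop its subscripts. Note that $y+z+w=1$ and $|x_i-x_j|\le w$.

\begin{lem}\label{lp}
GVC($\Gamma$) has deterministic polynomial time algorithms with ratios $\max\{2,\alpha(\Gamma)\}$ and $\max\{2,\kappa(\Gamma)\}$.
\end{lem}

\begin{proof}
Take an optimal solution of GVC-LP. Choose $\theta$ uniformly in $(0,1/2]$ and let $U=\{i:x_i\ge\theta\}$. Then $\Pr[i\in U]\le2x_i$. On an edge with $x_i\ge x_j$, zero, one and two end points are selected with probabilities at most $(1-2x_i)^+\le z$, $2(x_i-x_j)$ and $2y+2(x_j-y)$, respectively. As $q^2\le\alpha q^1$ and $w=(x_i-x_j)+2(x_j-y)$, the expected cost of the edge is at most
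\[
q^0z+2q^2y+q^1\big(2(x_i-x_j)+2\alpha(x_j-y)\big)\le\max\{2,\alpha\}F.
\]
There are at most $n+1$ possible sets $U$, and we return the best one.

For the second ratio, take $U=\{i:x_i>1-\theta\}$. The edge calculation applies to the complement of $U$, with $q^0$ and $q^2$ exchanged, and $\Pr[i\in U]=(2x_i-1)^+\le x_i$.
\end{proof}

At an extreme point of GVC-LP, every $x_i$ belongs to $\{0,1/2,1\}$ \cite{Pa,PP}. The first set $U$ above is then $\{i:x_i\ge1/2\}$ for every $\theta$. Thus the rounding algorithm of \cite{PP} itself has ratio $\max\{2,\alpha\}$. The next theorem shows that it is optimal on its class.

\begin{thm}\label{exact}
Assume (H). If $\kappa(\Gamma)=\infty$ and $\alpha(\Gamma)<\infty$, then $\tau(\Gamma)=\max\{2,\alpha(\Gamma)\}$. In particular, for all $\alpha,\beta\ge1$, the class defined by $q^2\le\alpha q^1$ and $q^1\le\beta q^0$ has threshold $\max\{2,\alpha\}$.
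\end{thm}

\begin{proof}
The upper bound is Lemma \ref{lp}. An edge with triple $(0,1,2)$ is equivalent to a unit cost at each end point. We may therefore add this triple to $\Gamma$, after which it suffices to prove $\tau(\Gamma)\ge\alpha(\Gamma)$.

Fix rationals $1<r<\alpha(\Gamma)$ and $0<\epsilon<1$. Some multiple $q'$ of a member of $\Gamma$ has middle entry less than $1$ and last entry $r$. Since $\kappa=\infty$ and $\alpha<\infty$, for any $M$ some multiple $q''$ of a member has first entry at least $M$ and arbitrarily small other entries. We can thus arrange that $q=q'+q''$ satisfies $q^0\ge M$, $q^1\le1$ and $r\le q^2\le r+1$.

For $M\ge2$, the term $(q,P_\epsilon)$ is a template with $0<\yes\le1+(r+1)\epsilon$. As functions of its single threshold, $Y$ increases to 1, while $N$ is positive and decreasing. Choose $t_0$ with $Y(t_0)\ge1-\epsilon$, and then $M\ge r/N(t_0)$. This gives $\no\ge r(1-\epsilon)$. Apply Corollary \ref{gap}, and let $\epsilon\to0$ and $r\to\alpha(\Gamma)$.

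The particular class contains $(1,0,0)$ and all rational triples $(1,1,r)$ with $0\le r\le\alpha$. So it has $\kappa(\Gamma)=\infty$ and $\alpha(\Gamma)=\alpha$.
\end{proof}

\subsection{Rounding the semidefinite program}

The relaxation GVC-SDP is obtained from GVC-LP by requiring vectors $v_0,v_1,\dots,v_n$ with
\[
\|v_0\|=1,\qquad x_i=v_0\cdot v_i=\|v_i\|^2,\qquad y_{ij}=v_i\cdot v_j.
\]
Put $\xi_i=x_i-1/2$, so that $\xi_i+\xi_j=y-z$ on each edge. If $0<x_i<1$, let $u_i$ be the unit vector in the direction of $v_i-x_iv_0$. A direct calculation gives
\begin{equation}\label{rho}
\rho:=u_i\cdot u_j=\frac{2(y+z)-1-4\xi_i\xi_j}{\sqrt{(1-4\xi_i^2)(1-4\xi_j^2)}}.
\end{equation}
This is also the correlation of two bits with means $x_i,x_j$ that are both 1 with probability $y$.

Algorithm \ref{alg} is a threshold rounding in the sense of Lewin, Livnat and Zwick \cite{LLZ}. The idea of a steep dependence on $\xi_i$ comes from \cite{CMM}. The shift $s$ will account for the imbalance between $\alpha$ and $\kappa$, and the random band controls the vertex costs.

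\begin{algorithm}[H]
\caption{Rounding with shift $s$, slope $\lambda$ and band width $0<\delta\le1/4$}\label{alg}
\begin{algorithmic}[1]
\State Solve GVC-SDP.
\State Choose $\theta$ uniformly in $[0,\delta]$ and, independently, a standard Gaussian vector $g$.
\State Select $i$ if $\xi_i>\theta$, and reject $i$ if $\xi_i<-\theta$. Call the other vertices \emph{free}.
\State Select a free vertex $i$ if and only if $g\cdot u_i\le s+\lambda\xi_i$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{round}
Algorithm \ref{alg} selects vertex $i$ with probability at most $4x_i$. Call an edge \emph{central} if $|\xi_i|,|\xi_j|\le\delta$. The expected cost of an edge is at most $F/\delta$ if it is not central, and at most
\[
F/\delta+G_q(\rho,s+\lambda\xi_i,s+\lambda\xi_j)
\]
if it is central. On a central edge,
\begin{equation}\label{sigma}
\sigma^2\le\frac{y+z}{1-4\delta^2}\qquad\text{and}\qquad1-\sigma^2\le\frac{w}{1-4\delta^2}.
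\end{equation}
\end{lem}

\begin{proof}
A vertex with $x_i<1/4$ is never selected, which gives the first claim.

Let $\xi_i\ge\xi_j$, and consider the outcomes in which $i$ and $j$ are not both free. If both are selected, then $-\xi_j\le\theta<\xi_i$. This has probability at most $(\xi_i+\xi_j)^+/\delta\le y/\delta$. Symmetrically, the outcomes where neither is selected have probability at most $z/\delta$. If exactly one is selected, then $\theta$ or $-\theta$ lies in $[\xi_j,\xi_i]$, which has probability at most $(\xi_i-\xi_j)/\delta\le w/\delta$. These outcomes contribute at most $F/\delta$. Both end points can be free only on a central edge, and the conditional expected cost is then $G_q$.

The denominator $D$ in (\ref{rho}) satisfies $1-4\delta^2\le D\le1-4|\xi_i\xi_j|$. The second inequality gives $D(1+\rho)\le2(y+z)$ and $D(1-\rho)\le2w$, and the first then gives (\ref{sigma}).
\end{proof}

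\begin{thm}\label{main}
For every set $\Gamma$ of nonnegative triples, $\tau(\Gamma)\le28R(\Gamma)$. Under (H), also $\tau(\Gamma)\ge c_0R(\Gamma)$, where $c_0>0$ is an absolute constant.
\end{thm}

\begin{proof}
Complementing $U$ exchanges $q^0$ and $q^2$. The hard instances have $c=0$, and Algorithm \ref{alg} also rejects $i$ with probability at most $4(1-x_i)$. So the vertex costs do not disturb this symmetry, and we may assume $a=\alpha\le\kappa=b$.

\emph{Upper bound.} If $R(\Gamma)=a$, use Lemma \ref{lp}. Otherwise $\alpha,\kappa,\mu$ are finite and $R=R(\Gamma)=\sqrt{\mu+r^2}$, where $L=\ln(e\kappa/\alpha)$ and $r=\sqrt{\alpha L}$. Run Algorithm \ref{alg} with
\[
\delta=1/8,\qquad s=r/\alpha,\qquad\lambda=2r.
\]
On a central edge the mean of the two thresholds is $m=r/\alpha+r(y-z)$. We show that $G_q\le19RF$.

\emph{Case 1: $w\ge1/2$.} Put $m_0=r/\alpha+r(y+z)$. We claim that
\begin{equation}\label{tail}
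\Psi(\sigma,-m_0)\le r/\kappa.
\end{equation}
This is clear if $\sigma=0$, so let $\sigma>0$ and $u=m_0/\sigma$. By (\ref{sigma}), $\sigma^2\le2(y+z)$. Since $m_0\ge2\sqrt{L(y+z)}$, we get $u\ge\sqrt{2L}>1$. Since $\sigma^2\le2m_0/r$, we get $\sigma\le2u/r$. Moreover,
\[
\psi(u)=\int_0^\infty v\varphi(u+v)\,dv\le\varphi(u)\int_0^\infty ve^{-uv}\,dv=\frac{\varphi(u)}{u^2}.
\]
Hence $\Psi(\sigma,-m_0)=\sigma\psi(u)\le2\varphi(u)/r\le e^{-L}/r\le\alpha/(\kappa r)\le r/\kappa$, which proves (\ref{tail}).

Now $-m=-m_0+2rz$ and $m=-m_0+2r/\alpha+2ry$. Also $\sigma^2\le8/15$ by (\ref{sigma}). From (\ref{dens}), (\ref{tail}) and the Lipschitz property of $\Psi$,
\[
N\le2(r/\kappa+2rz),\qquad Y\le2(3r/\alpha+2ry).
\]
Using $q^0\le\kappa q^1$, $q^2\le\alpha q^1$ and $q^1\le2q^1w$, we obtain
\[
G_q\le(8r+1)q^1+4r(q^0z+q^2y)\le(16r+2)F\le18RF.
\]

\emph{Case 2: $w<1/2$.} Here $y+z>1/2$ and $|y-z|\le1/4$. Thus $y,z\ge1/8$, and
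\[
q^0N+q^2Y\le\max\{q^0,q^2\}\le8F.
\]
By (\ref{sigma}), $1-\sigma^2\le16w/15$ and $\sigma^2\ge7/15$. The thresholds differ by at most $2rw$, so (\ref{dens}) gives
\[
W\le2rw+2\sqrt w\le(2r+\sqrt\mu)w+1/\sqrt\mu.
\]
As $q^1\le\mu\max\{q^0,q^2\}\le8\mu F$, we obtain $G_q\le(8+2r+9\sqrt\mu)F\le19RF$.

By Lemma \ref{round}, the expected cost is at most $27R$ times the SDP value. Instances with $\OPT=0$ are solved exactly by Lemma \ref{lp}. On the others, $\log(1/\OPT)$ is at most polynomial in the input size, so computing to polynomially many bits gives ratio $28R$.

\emph{Lower bound.} If $a<4$, the bound $\tau(\Gamma)\ge1$ suffices. Suppose $4\le a<\infty$. Put $A=\lceil\alpha\rceil$ and $B=\lceil\kappa\rceil$, taking $B$ arbitrarily large if $\kappa=\infty$. There are two multiples of members of $\Gamma$ with middle entry at most 1, one with last entry at least $A/2$ and the other with first entry at least $B/2$. Their sum $q$ has $q^2\le\alpha q^1\le2A$, so it satisfies the hypothesis of Lemma \ref{hard}. Part 1 of that lemma and Corollary \ref{gap} give
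\[
\tau(\Gamma)=\Omega\big(\min\{a,\sqrt{a\ln(eb/a)}\}\big).
\]
If $\mu\le4$, this is $\Omega(R)$. Otherwise take an integer $D\in[\mu/2,\mu)$, or an arbitrarily large $D$ if $\mu=\infty$. Some multiple $\bar q$ of a member of $\Gamma$ has $\bar q^1=D$ and $\bar q^0,\bar q^2\le1$. Part 2 gives $\tau(\Gamma)=\Omega(\min\{a,\sqrt\mu\})$. The larger of the two bounds is $\Omega(R)$.

Finally let $a=\infty$. For any integer $A\ge4$, adding two triples as above and scaling down gives $q$ with $q^1\le2$ and $\min\{q^0,q^2\}=A$. By symmetry assume $q^2=A$. Part 1 with $B=A$ gives $\tau(\Gamma)=\Omega(\sqrt A)$, so $\tau(\Gamma)=\infty$.
\end{proof}

\section{The special case of bounded edge weights}

In this section all edge weights lie in $[1,\gamma]$, and the vertex costs are arbitrary nonnegative numbers. We first note that the ratio $\max\{2,\gamma\}$ can be lowered for every $\gamma$.

\begin{observation}
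$\tau_\gamma\le(1+\gamma)/2$.
\end{observation}

\begin{proof}
Take an optimal extreme point of GVC-LP and select each $i$ independently with probability $x_i$. Each vertex, and each edge with an integral end point, has expected cost equal to its LP cost. On any other edge $x_i=x_j=1/2$ and $y=z$. Its LP cost is at least the smaller of $q^1$ and $(q^0+q^2)/2$, and its expected cost is their average. These two numbers are within a factor $\gamma$ of each other.
\end{proof}

Theorem \ref{main} gives $\tau_\gamma=O(\sqrt\gamma)$. To describe the leading constant, define
\begin{equation}\label{C}
h_1=\max_{u>0}u\psi(u),\qquad h_2=\max_{u>0}\frac{u\,\Ex|Z+u|-h_1}{u^2},\qquad C=\sqrt{\frac{2h_1h_2}{\pi}}.
\end{equation}
The first maximum is attained because $u\psi(u)$ tends to 0 at both ends. The second function equals $1+(2u\psi(u)-h_1)/u^2$. It tends to $-\infty$ at 0 and to 1 at infinity, and it exceeds 1 at a maximizer of the first, so its maximum is attained too. Numerically, $h_1\approx0.1012$, $h_2\approx1.675$ and $C\approx0.3285$; the proofs do not use these values. Taking $u=h_1\sqrt{2\pi}$ and using $\Ex|Z+u|>\sqrt{2/\pi}$ gives $h_1h_2>1/(2\pi)$, that is, $C>1/\pi$.

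Put $\ell=\sqrt{h_1/h_2}$ and $C_0=\sqrt{h_1h_2}$. For $p\ge0$ and real $l$, let
\[
J_1(p,l)=\Psi(\sqrt p,-lp),\qquad J_2(p,l)=\Psi(\sqrt p,lp)+\Psi(\sqrt p,-lp)=\Ex|\sqrt pZ+lp|.
\]
With $u=\ell\sqrt p$ we have $J_1(p,\ell)=u\psi(u)/\ell$ and $J_2(p,\ell)=u\,\Ex|Z+u|/\ell$. Hence (\ref{C}) yields
\begin{equation}\label{J}
J_1(p,\ell)\le C_0\qquad\text{and}\qquad J_2(p,\ell)\le C_0(1+p),
\end{equation}
with equality at some $p_1>0$ and some $p_2>0$, respectively.

\begin{thm}\label{interval}
We have $\tau_\gamma\le C\sqrt\gamma+O(\gamma^{1/4})$. Under (H), $\tau_\gamma=(C+o(1))\sqrt\gamma$ as $\gamma\to\infty$.
\end{thm}

\begin{proof}
\emph{Upper bound.} We may assume that $\gamma$ is large. Run Algorithm \ref{alg} with
\[
\delta=\gamma^{-1/4},\qquad s=0,\qquad\lambda=2\nu\ell\sqrt\gamma,\qquad\text{where }\nu=(1-4\delta^2)^{-1/2}.
\]
We claim that on a central edge with $y+z\le4\delta$, for all $A,B\in[0,\gamma]$,
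\begin{equation}\label{claim}
AY+BN\le(1+O(\delta))\,C\sqrt\gamma\,(1+Ay+Bz).
\end{equation}
Put $p=\gamma(y+z)$ and $d=\gamma(y-z)$. Then $m=\nu\ell d/\sqrt\gamma$, and $\sigma\le\nu\sqrt{p/\gamma}$ by (\ref{sigma}). In particular $\sigma^2=O(\delta)$. By (\ref{dens}) and the monotonicity and homogeneity of $\Psi$, it suffices to show
\[
\frac A\gamma\Psi(\sqrt p,\ell d)+\frac B\gamma\Psi(\sqrt p,-\ell d)\le C_0(1+Ay+Bz).
\]
For fixed $p$, the left side is convex in $d\in[-p,p]$ and the right side is affine. So we need only check $d=\pm p$, and by symmetry only $d=p$, where $z=0$ and $y=p/\gamma$. Since $B\le\gamma$, (\ref{J}) bounds the left side by
\[
\frac A\gamma J_2(p,\ell)+\Big(1-\frac A\gamma\Big)J_1(p,\ell)\le C_0\Big(1+\frac{Ap}\gamma\Big).
\]
This proves (\ref{claim}).

Now take any central edge. If $y+z\le4\delta$, then $q^1W\le2F$ and $F\ge(1-4\delta)(1+q^2y+q^0z)$, and we apply (\ref{claim}) with $A=q^2$, $B=q^0$.

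If $y+z>4\delta$, then $y,z\ge\delta$ because $|y-z|\le2\delta$, and so $q^0N+q^2Y\le F/\delta$. If also $w>4\delta$, then $q^1W\le F/\delta$. If $w\le4\delta$, replace $v_j$ by $v_0-v_j$. This negates $\xi_j$ and $u_j$ and exchanges $y+z$ with $w$. As $s=0$, it also exchanges $Y+N$ with $W$. Thus (\ref{claim}) with $A=B=q^1$ gives $q^1W\le(1+O(\delta))C\sqrt\gamma(1+q^1w)$, while $F\ge(1-4\delta)(1+q^1w)$.

In every case $G_q\le(C\sqrt\gamma+O(\gamma^{1/4}))F$, and Lemma \ref{round} gives the upper bound.

\emph{Lower bound.} The two equality cases in (\ref{J}) favour opposite changes in the slope. We build a template from two chains with common ends, which forces both cases to face the same average slope.

At $l=\ell$, the derivative of $J_1(p_1,l)$ is negative and that of $J_2(p_2,l)$ is positive. Choose $e_1,e_2>0$ so that the convex function
\[
J(l)=e_1J_1(p_1,l)+e_2J_2(p_2,l)
\]
has derivative zero at $\ell$. Then $\min J=C_0(e_1+e_2(1+p_2))$. Since $J(l)\ge e_2p_2|l|$, the minimum depends continuously on $p_1,p_2,e_1,e_2$. Given $\epsilon>0$, we may therefore take these four numbers rational, with
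\begin{equation}\label{minJ}
\min J\ge(C_0-\epsilon)\big(e_1+e_2(1+p_2)\big).
\end{equation}
Fix positive integers $n_1,n_2$ with $n_1p_1=n_2p_2=:\Lambda$. All these numbers stay fixed as $\gamma\to\infty$. Since $\tau_\gamma$ is nondecreasing, it suffices to consider $\gamma$ equal to the fourth power of an integer.

Let $P[\xi,\xi']$ be the distribution with means $1/2+\xi/\gamma$ and $1/2+\xi'/\gamma$ that gives probability $(\xi+\xi')^+/\gamma$ to $(1,1)$ and $(-\xi-\xi')^+/\gamma$ to $(0,0)$. The template has the following terms.
\begin{itemize}
\item For $k=1,2$ and $1\le j\le n_k$, \emph{chain} $k$ has a pair of terms with distributions
\[
P[\,jp_k,\,-(j-1)p_k\,]\qquad\text{and}\qquad P[\,-jp_k,\,(j-1)p_k\,].
\]
In chain 1 their triples are $(\gamma,1,1)$ and $(1,1,\gamma)$, respectively. In chain 2 both are $(\gamma,1,\gamma)$. Each triple in chain $k$ is multiplied by $e_k/(2n_k)$.
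\item For each $\xi$ of the form $jp_k$ with $0\le j\le n_k$, there is an \emph{auxiliary} term with distribution $P[\xi,-\xi]$ and triple $\gamma^{-1/4}(\gamma,1,\gamma)$.
\end{itemize}
By (\ref{rho}), all correlations tend to $-1$, so (\ref{sign}) holds for large $\gamma$. The same formula shows that $\sigma^2=(p_k+o(1))/\gamma$ in chain $k$. Also
\begin{equation}\label{yes}
\yes=e_1+e_2(1+p_2)+o(1).
\end{equation}

To bound $\no$, write $t(\xi)$ for the threshold at the mean $1/2+\xi/\gamma$, and put $\Delta(\xi)=\Phi(t(\xi))-1/2$. We need only consider thresholds of total cost at most $\sqrt\gamma\min J$. The estimates below are uniform over these.

We first show that all thresholds are $o(1)$. By (\ref{W}), a term with distribution $P[\xi,\xi']$ has $Y-N=\Delta(\xi)+\Delta(\xi')$. The cost bound forces $Y+N=o(1)$ in the auxiliary terms, so $\Delta(-\xi)=-\Delta(\xi)+o(1)$ and $\Delta(0)=o(1)$. It also forces $Y+N=o(1)$ in chain 2, so $\Delta(jp_2)=o(1)$ for all $j$ by induction. In particular $\Delta(\Lambda)=o(1)$. In the first term of each pair of chain 1 it forces $N=o(1)$, so $\Delta(jp_1)\ge\Delta((j-1)p_1)-o(1)$. Both ends of this sequence are $o(1)$, hence so are all its members.

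In a chain term, restrict the events in (\ref{YN}) to $|S|\le\gamma^{-1/4}$. The interval for $T$ then lies within $o(1)$ of the origin, where the density of $T$ is $\varphi(0)+o(1)$. The discarded part of $\Psi(\sigma,\pm m)$ is $o(\gamma^{-1/2})$, because $\sigma=O(\gamma^{-1/2})$. Therefore, in chain $k$,
\[
\sqrt\gamma\,Y\ge\big(\sqrt{2/\pi}-o(1)\big)\Psi(\sqrt{p_k},\sqrt\gamma\,m)-o(1),
\]
and the same holds for $N$ with $-m$ in place of $m$. Set $M=\sqrt\gamma\,m$ in the first term of each pair and $M=-\sqrt\gamma\,m$ in the second. Every term of chain $k$ then costs at least
\[
\frac{e_k}{2n_k}\sqrt\gamma\,\Big[\big(\sqrt{2/\pi}-o(1)\big)J_k(p_k,M/p_k)-o(1)\Big].
\]
The sum of the $2n_k$ values of $M$ in chain $k$ telescopes:
\[
\frac{\sqrt\gamma}2\sum_{j=1}^{n_k}\big[t(jp_k)+t(-(j-1)p_k)-t(-jp_k)-t((j-1)p_k)\big]=\frac{\sqrt\gamma}2\big[t(\Lambda)-t(-\Lambda)\big].
\]
So the average of $M/p_k$ is $l=\sqrt\gamma\,[t(\Lambda)-t(-\Lambda)]/(4\Lambda)$ in both chains. By Jensen's inequality, the total cost is at least $\sqrt\gamma\,[(\sqrt{2/\pi}-o(1))J(l)-o(1)]$. With (\ref{minJ}) and (\ref{yes}), this gives
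\[
\no/\yes\ge\big(C-\epsilon-o(1)\big)\sqrt\gamma.
\]
As $\epsilon$ was arbitrary, Corollary \ref{gap} completes the proof.
\end{proof}

\section{Conclusion}

Under (H), the approximability of GVC with nonnegative data is determined, up to a universal factor, by three ratios between edge weights through formula (\ref{R}). For the two classes considered by Pandey and Punnen, the thresholds are $\max\{2,\alpha\}$ and $(C+o(1))\sqrt\gamma$. LP rounding is optimal for the first class, and SDP rounding with a linear threshold is asymptotically optimal for the second. We have not determined the exact value of $\tau_\gamma$ for fixed $\gamma>1$, nor the leading constant in Theorem \ref{main} for a general family $\Gamma$.

\end{document}
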